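# Time and Memory Scaling in Monte Carlo Tree Search with Slightly Stale Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Monte Carlo Tree Search (MCTS) stores every node it expands, and every simulation travels from the root to a leaf and back. We show that almost all of this cost disappears when the statistics that guide the search may be slightly out of date. Call a search *$\varepsilon$-stale* if it follows the usual selection rule but, on each edge, may not yet see the latest $\varepsilon$ fraction of the simulations. We consider trees of bounded branching, deterministic models, and deterministic rules that read only the current node, such as UCT and pUCT. We give an $\varepsilon$-stale search of $n$ simulations that crosses each edge only $O(\varepsilon^{-1}\log^3 n)$ times. For $\varepsilon=n^{-o(1)}$, its root statistics can be computed in $n^{1+o(1)}$ time while storing $n^{o(1)}$ states and numbers, whatever the depth of the tree. Conversely, suppose that states can be obtained only by stepping the model from stored states. For $\varepsilon\le\log^{-3}n$, computing the move of an $\varepsilon$-stale pUCT search then requires a worst-case time-memory product of $\Omega(n\sqrt{\min\{n,1/\varepsilon\}}/\log n)$, even with randomization. In this model, pUCT therefore admits almost-linear time together with subpolynomial memory if and only if $\varepsilon=n^{-o(1)}$.

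## 1 Introduction

Monte Carlo Tree Search [2, 3] is the planning procedure behind AlphaZero [4] and MuZero [5], and running more simulations is the usual way to strengthen it. Each simulation costs a network evaluation, a round trip through the tree, and a node that is kept for the rest of the search. Thus the memory of MCTS grows with its thinking time. A\* has the same weakness, and iterative deepening [8] and related methods [9–11] overcome it by trading storage for recomputation.

The shape of the search tree determines how serious these costs are. Cheng, Tsai, Hong, and Kandemir [1] show that, under regularity assumptions and with a constant exploration coefficient, pUCT reaches depth $\Theta(\sqrt n)$ after $n$ simulations in a sufficiently deep game. In their analysis the visit count falls by $O(\sqrt n)$ per level along the optimal path. The round trips therefore take $\Theta(n^{3/2})$ time, which eventually exceeds the cost of any fixed network. Even a method that stored only the current path would need $\Omega(\sqrt n)$ memory.

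Recomputation is also harder for MCTS than for A\*. A single cost threshold describes the nodes that A\* has expanded. The next simulation of MCTS depends on running averages over the subtrees of all the nodes it passes. To our knowledge, no method was known to run UCT or pUCT on general trees in strongly sublinear memory and almost-linear time, with a guarantee on every selection.

Our starting point is the treatment of parallel search in [1], where threads select actions from statistics that lag behind the simulations already issued. There, the lag is a side effect of parallelism. We schedule it deliberately and obtain three results.

1. A relative lag of $\varepsilon$ reduces the number of times that any edge is crossed to $O(\varepsilon^{-1}\log^3 n)$ (Theorem 1).
2. The resulting search can be executed without storing its tree (Theorem 2). For $\varepsilon=n^{-o(1)}$, it takes $n^{1+o(1)}$ time, including all repeated evaluations, and $n^{o(1)}$ memory. For constant $\varepsilon$ and any $\delta>0$, time $O(n^{1+\delta})$ and polylogarithmic memory also suffice.
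3. With black-box access to the model, this much lag is necessary (Theorem 3). In particular, exact pUCT needs a time-memory product of $\Omega(n^{3/2}/\log n)$ in the worst case.

The first two results hold in the search model of Assumption 1. They need no value gap, no convergence of the value estimates, and no bound on the depth.

## 2 Background

### 2.1 Search Model and pUCT Formula

A *simulation* starts at the root, which is nonterminal and already evaluated. It selects actions until it reaches a new state or a terminal state. The value of that state is then passed upward. An edge with reward $r$ turns the number $G$ that it receives into its *return* $r+\gamma G$, and passes this return on. Here $\gamma\in[-1,1]$ is fixed, and $\gamma=-1$ gives alternating two-player games. We write $N(s,a)$ for the number of returns of an edge and $W(s,a)$ for their sum.

**Assumption 1** (Search model). The states form a rooted tree, possibly infinite, whose branching factor is at most a constant $b$. A deterministic *model call* maps a state and an action to the next state and its evaluation: a value, action priors, the edge reward, and a terminal flag. The selection rule at $s$ is a deterministic function of the evaluation of $s$ and the pairs $(N(s,a),W(s,a))$. Memory is counted in cells, each holding one state or one number. A model call, an application of the rule, and an arithmetic operation each take unit time.

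**Definition 1** (pUCT [4, 6]). With $N(s)=\sum_aN(s,a)$, pUCT selects an action of largest *score*

$$Q(s,a)+cP(s,a)\frac{\sqrt{N(s)}}{1+N(s,a)}. \tag{1}$$

Here $P$ is the prior, $Q=W/N$, and $Q=0$ for an unvisited action. Ties go to the first action.

Assumption 1 also covers UCT and any exploration schedule $c(N(s))$.

### 2.2 Stale Statistics

In tree-parallel MCTS [7], a selection does not see simulations that are still in flight. The analysis in [1] bounds this lag by the number of threads. We bound it by a fraction of each edge's own count.

**Definition 2** (Stale search). Let $0\le\varepsilon\le1$. In an *$\varepsilon$-stale search*, every edge $e$ has a nondecreasing *visible count* $\bar N(e)$. Its visible statistics are the count and sum of its first $\bar N(e)$ returns. Each simulation applies the selection rule to the visible statistics at every node of its path. Whenever a simulation begins, every edge satisfies

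$$\bar N(e)\le N(e)\le(1+\varepsilon)\bar N(e), \tag{2}$$

where $N(e)$ counts all earlier simulations through $e$. The *output* consists of the true counts and sums of the root edges after $n$ simulations. The *move* is a most-visited root action.

The case $\varepsilon=0$ is ordinary sequential MCTS. An edge with fewer than $1/\varepsilon$ visits always shows exact statistics. A visible mean differs from the true mean by at most $\varepsilon$ times the range of the returns.

## 3 Related Work

Memory-bounded MCTS has been studied mainly by experiment [12, 13]. These methods limit or discard parts of the tree, and so lose statistics that the unrestricted search would use. SHOT [14] saves memory by using a different search rule. The closest theoretical results concern best-first search. Karp, Saks, and Wigderson [10] find the $n$th smallest key of a heap-ordered tree in time $n\exp(O(\sqrt{\log n}))$ and polylogarithmic space. Borst et al. [11] improve this to expected time $O(n\log^3n)$ and space $O(\log n)$. Both rely on fixed keys that increase along paths, which MCTS does not have.

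Depth-first UCT [15] and MP-MCTS [16] skip backups to reduce traffic near the root, and the idea of resuming the search below the root is theirs. Bilevel MCTS [17] obtains amortized constant selection time by replacing most bandit selections with best-first expansions. Liu et al. [18] study the regret caused by unfinished simulations. We are not aware of an earlier schedule that bounds both the lag and the traffic on every edge.

Our proofs borrow several classical ideas. Repeating an action for geometrically growing periods comes from UCB2 [19]. The binary pattern in our schedule is that of Fenwick trees [20], and a related hierarchy appears in distributed counting on trees [21]. Rebuilding a computation from what crosses its boundaries goes back to work on one-tape Turing machines [22], and recursive recomputation appears in [23, 24]. The lower bound combines a pair-counting argument in the style of Yao and Rivest [26] with the communication complexity of set disjointness [27, 28].

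## 4 Characterization of Time and Memory

This section treats backups in Section 4.1, memory in Section 4.2, and the effect of staleness on visit counts in Section 4.3. All proofs are in Appendix A.

### 4.1 Backup Schedule

The search moves a single cursor through the tree and keeps a clock $t$, the number of simulations performed. The edges between the root and the cursor are *active*. The depth of an edge is the depth of its lower end. Let $2^{\nu(i)}$ be the largest power of two that divides $i$. An edge of depth $i$ *covers* the depths $d$ with $i\le d<i+2^{\nu(i)}$.

**Definition 3** (Deadline search). Let $\ell=\lfloor\log_2n\rfloor+1$ and $\eta=\varepsilon/(2\ell)$. When the cursor moves down an edge of visible count $k$, that edge receives the *deadline* $t+1+\lfloor\eta k\rfloor$. At a node $s$ of depth $d$, let $D$ be the minimum of $n$ and the deadlines of the active edges that cover $d$. Starting at the root with $t=0$, repeat the following step.

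1. If $s$ is terminal, record $D-t$ simulations ending at $s$ and set $t=D$. Otherwise, if $s$ is new, record one simulation ending at $s$ and increase $t$ by one.
2. If $t<D$, apply the selection rule and move down. Otherwise move up, and add to the statistics of that edge all simulations recorded since it was entered. At the root, stop instead of moving up.

Simulations travel upward in batches. A batch with count $k$ and sum $G$ becomes $(k,\,kr+\gamma G)$ when it crosses an edge of reward $r$.

**Theorem 1** (Edge traffic). *Under Assumption 1, let $n\ge2$ and $1/n\le\varepsilon\le1$.*

(1) *The deadline search is an $\varepsilon$-stale search of $n$ simulations.*

(2) *It crosses each edge $O(\varepsilon^{-1}\log^3n)$ times. With the tree stored, it makes at most $n$ model calls and takes $O(\varepsilon^{-1}n\log^3n)$ time.*

*Remark 1.* If every active edge could recall the cursor, a deep edge would be crossed on behalf of all its ancestors. The covering rule leaves at most $\ell$ such ancestors, and an overdue edge waits on a chain of at most $\ell$ edges below it.

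*Remark 2.* The traffic bound is optimal up to logarithmic factors. By Equation (2), one update multiplies $\bar N(e)+1/\varepsilon$ by at most $1+\varepsilon$. Any $\varepsilon$-stale search therefore updates its most-visited root edge $\Omega(\varepsilon^{-1}\log(1+\varepsilon n))$ times.

### 4.2 Memory

**Theorem 2** (Search without a stored tree). *Under the assumptions of Theorem 1, let $\Lambda=C\varepsilon^{-1}\log^3n$ for a sufficiently large constant $C$. For every integer $h\ge1$, a deterministic algorithm computes the exact output of the deadline search with*

$$\text{time } O\big(n\,\Lambda^h\log n\big)\qquad\text{and}\qquad\text{memory } O\big(h^2n^{1/h}\Lambda\log n\big). \tag{3}$$

*The time includes all model calls.*

**Corollary 2.1.** *Under Assumption 1, the output of an $\varepsilon$-stale search can be computed within each of the following bounds.*

(1) *For $\varepsilon=n^{-o(1)}$: time $n^{1+o(1)}$ and memory $n^{o(1)}$.*

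(2) *For fixed $\varepsilon,\delta>0$: time $n(\log n)^{O(1)}$ and memory $O(n^\delta)$.*

(3) *For fixed $\varepsilon,\delta>0$: time $O(n^{1+\delta})$ and memory $(\log n)^{O(1)}$.*

*Remark 3.* The algorithm divides the tree into connected blocks and keeps only the messages that cross their boundaries. Theorem 1 makes these lists short and makes returns to a block rare. A block can therefore be rebuilt, recursively, whenever the cursor re-enters it. The algorithm never needs to undo a move, and its memory can be far smaller than the depth of the tree.

### 4.3 Visit Counts

The next result shows that staleness preserves the consistency of pUCT and the square-root allocation of visits studied in [1].

**Proposition 1.** *Fix a finite tree with positive priors and a constant $c>0$. As $n\to\infty$, uniformly over $\varepsilon$-stale pUCT searches with $0\le\varepsilon\le1$, the mean return of each root action converges to its optimal action value. Each root action $a$ with value gap $\Delta(a)>0$ satisfies*

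$$\frac1{\sqrt{1+\varepsilon}}-o(1)\le\frac{N(a)\,\Delta(a)}{cP(a)\sqrt n}\le1+\varepsilon+o(1). \tag{4}$$

*Remark 4.* With $\varepsilon=1/\log n$, Corollary 2.1(1) applies, and the leading constant in Equation (4) equals that of exact pUCT.

## 5 Characterization of the Necessary Staleness

We now ask whether a better algorithm could achieve the same savings with exact, or nearly exact, statistics.

**Assumption 2** (Black-box access). An algorithm obtains a nonroot state only by a model call on the root or on a state in its memory. Stored states can be copied and compared, and their evaluations can be read. Every other cell holds $O(\log n)$ bits. Inputs have $\gamma=1$ and no edge rewards. Their values lie in $[-1,1]$, and values and priors are fixed-point numbers of $O(\log n)$ bits.

This is the kind of access that a learned dynamics model provides.

**Theorem 3** (Time-memory lower bound). *Fix $c>0$, let $n$ be sufficiently large, and let $0\le\varepsilon\le\log^{-3}n$. Consider a randomized algorithm under Assumption 2 that uses at most $E$ model calls and $S$ cells. Suppose that, on every tree of branching factor at most two, it outputs the move of some $\varepsilon$-stale pUCT search of $n$ simulations with probability at least $2/3$. Then*

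$$E\cdot S=\Omega\left(\frac{n\sqrt{\min\{n,1/\varepsilon\}}}{\log n}\right). \tag{5}$$

*In particular, exact pUCT requires $E\cdot S=\Omega(n^{3/2}/\log n)$.*

*Remark 5.* The algorithm may use unlimited computation between calls, and need not resemble MCTS. On the hard instances, all $\varepsilon$-stale searches choose the same move, so a different backup schedule cannot help.

**Corollary 3.1** (Sharp threshold). *Under Assumptions 1 and 2, with $b\ge2$ and fixed $c>0$, the move of an $\varepsilon(n)$-stale pUCT search can be computed on all inputs in time $n^{1+o(1)}$ and memory $n^{o(1)}$ if and only if $\varepsilon(n)=n^{-o(1)}$.*

## 6 Concluding Remarks

A vanishing relative lag in the statistics lets MCTS run in almost-linear time without storing its tree. With black-box access, a polynomially small lag does not.

The results have several limits. They are asymptotic, the logarithmic factors are large, and we report no experiments. The search is sequential, so we claim no parallel speedup. Transposition tables fall outside Assumption 1. The hard instances use forced moves, zero priors, and near ties, so the lower bound does not cover the regular trees of [1]. For polynomially small $\varepsilon$, the exponents in Equations (3) and (5) do not match. Closing this gap, and combining the deadline schedule with batched evaluation, remain open.

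## References

[1] S. Cheng, M.-Y. Tsai, D.-Y. Hong, and M. T. Kandemir, "Search-tree scaling in parallel Monte Carlo tree search," *NeurIPS*, 2026.

[2] L. Kocsis and C. Szepesvári, "Bandit based Monte-Carlo planning," *ECML*, 2006.

[3] R. Coulom, "Efficient selectivity and backup operators in Monte-Carlo tree search," *Computers and Games*, 2006.

[4] D. Silver et al., "A general reinforcement learning algorithm that masters chess, shogi, and Go through self-play," *Science*, vol. 362, 2018.

[5] J. Schrittwieser et al., "Mastering Atari, Go, chess and shogi by planning with a learned model," *Nature*, vol. 588, 2020.

[6] C. D. Rosin, "Multi-armed bandits with episode context," *Annals of Mathematics and Artificial Intelligence*, vol. 61, 2011.

[7] G. Chaslot, M. Winands, and H. J. van den Herik, "Parallel Monte-Carlo tree search," *Computers and Games*, 2008.

[8] R. E. Korf, "Depth-first iterative-deepening: An optimal admissible tree search," *Artificial Intelligence*, vol. 27, 1985.

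[9] R. E. Korf, "Linear-space best-first search," *Artificial Intelligence*, vol. 62, 1993.

[10] R. M. Karp, M. Saks, and A. Wigderson, "On a search problem related to branch-and-bound procedures," *FOCS*, 1986.

[11] S. Borst, D. Dadush, S. Huiberts, and D. Kashaev, "A nearly optimal randomized algorithm for explorable heap selection," arXiv:2210.05982.

[12] E. J. Powley, P. I. Cowling, and D. Whitehouse, "Memory bounded Monte Carlo tree search," *AIIDE*, 2017.

[13] A. Rautureau, T. Cazenave, and É. Piette, "Generalized rapid action value estimation in memory-constrained environments," arXiv:2602.23318.

[14] T. Cazenave, "Sequential halving applied to trees," *IEEE Transactions on Computational Intelligence and AI in Games*, vol. 7, 2015.

[15] K. Yoshizoe, A. Kishimoto, T. Kaneko, H. Yoshimoto, and Y. Ishikawa, "Scalable distributed Monte-Carlo tree search," *SoCS*, 2011.

[16] X. Yang, T. K. Aasawat, and K. Yoshizoe, "Practical massively parallel Monte-Carlo tree search applied to molecular design," *ICLR*, 2021.

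[17] M. Asai, "Bilevel MCTS for amortized O(1) node selection in classical planning," arXiv:2508.08385.

[18] A. Liu, Y. Liang, J. Liu, G. Van den Broeck, and J. Chen, "On effective parallelization of Monte Carlo tree search," arXiv:2006.08785.

[19] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, 2002.

[20] P. M. Fenwick, "A new data structure for cumulative frequency tables," *Software: Practice and Experience*, vol. 24, 1994.

[21] Y. Afek, B. Awerbuch, S. Plotkin, and M. Saks, "Local management of a global resource in a communication network," *Journal of the ACM*, vol. 43, 1996.

[22] M. S. Paterson, "Tape bounds for time-bounded Turing machines," *Journal of Computer and System Sciences*, vol. 6, 1972.

[23] C. H. Bennett, "Time/space trade-offs for reversible computation," *SIAM Journal on Computing*, vol. 18, 1989.

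[24] L. Barba, M. Korman, S. Langerman, K. Sadakane, and R. I. Silveira, "Space-time trade-offs for stack-based algorithms," *Algorithmica*, vol. 72, 2015.

[25] R. S. Boyer and J S. Moore, "MJRTY: A fast majority vote algorithm," in *Automated Reasoning: Essays in Honor of Woody Bledsoe*, 1991.

[26] A. C. Yao and R. L. Rivest, "$k+1$ heads are better than $k$," *Journal of the ACM*, vol. 25, 1978.

[27] B. Kalyanasundaram and G. Schnitger, "The probabilistic communication complexity of set intersection," *SIAM Journal on Discrete Mathematics*, vol. 5, 1992.

[28] A. A. Razborov, "On the distributional complexity of disjointness," *Theoretical Computer Science*, vol. 106, 1992.

## A Proof

### A.1 Backup Schedule

*Proof of Theorem 1.* An active edge that covers depth $d+1$ either has depth $d+1$ or also covers $d$. Hence $t<D$ whenever the cursor arrives from above, and every simulation begins with $t<D$. Each new node uses a simulation, so the depth never exceeds $n$, and $\nu(i)\le\ell-1$ at every depth $i$ that occurs.

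The depths of the edges that cover $d$ are the nonzero numbers obtained by setting some number of trailing binary digits of $d$ to zero. There are at most $\ell$ of them.

**Part (1).** When the cursor moves up an edge, all simulations through that edge become visible. Thus inactive edges show exact statistics. The active edge $e_i$ of depth $i$ shows its statistics from the clock time $t_i$ at which it was entered. The visible statistics at a node do not change while the cursor is below it. The active path is therefore the path that the rule selects from the root.

It remains to bound the lag. Write $N_t(e)$ for the true count at clock time $t$. If $e_i$ is active and $t'\ge t_i$ is before its deadline, then

$$N_{t'}(e_i)=N_{t_i}(e_i)+t'-t_i\le(1+\eta)N_{t_i}(e_i). \tag{6}$$

Suppose that a simulation begins at time $t$ with the cursor at depth $d$. We prove by downward induction on $i\le d$ that

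$$N_t(e_i)\le(1+\eta)^{\ell-\nu(i)}N_{t_i}(e_i). \tag{7}$$

If $e_i$ covers $d$, this follows from Equation (6) with $t'=t$. Otherwise, $j=i+2^{\nu(i)}$ satisfies $j\le d$ and $\nu(j)>\nu(i)$. The cursor entered $e_j$ from depth $j-1$, which $e_i$ covers, so Equation (6) holds with $t'=t_j$. Since then, both edges have gained $t-t_j$ simulations. The induction hypothesis and $N_{t_j}(e_j)\le N_{t_j}(e_i)$ give

$$t-t_j\le\big((1+\eta)^{\ell-\nu(j)}-1\big)N_{t_j}(e_i).$$

Hence $N_t(e_i)\le(1+\eta)^{\ell-\nu(j)}N_{t_j}(e_i)$, and Equation (6) yields Equation (7). Finally, $(1+\eta)^\ell\le e^{\varepsilon/2}\le1+\varepsilon$.

**Part (2).** Call an upward crossing of an edge *overdue* if the clock has reached that edge's deadline. Such a crossing raises the visible count from $k$ to at least $k+1+\lfloor\eta k\rfloor>(1+\eta)k$. Each edge therefore has at most $1+\log_{1+\eta}n$ overdue crossings.

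Fix an edge $f$ of depth $d$. Each upward crossing of $f$ with $t<n$ is caused by an edge $e$, equal to or above $f$, that covers $d$ and has reached its deadline. There are at most $\ell$ candidates for $e$. Since $e$ covers every depth from its own to $d$, the cursor keeps climbing until it crosses $e$. Each overdue crossing of $e$ thus accounts for at most one crossing of $f$. Including the final climb and the downward crossings, $f$ is crossed at most

$$2+2\ell\big(1+\log_{1+\eta}n\big)=O(\varepsilon^{-1}\log^3n)$$

times.

At most $n$ edges are used. The value of $D$ at depth $d$ is the minimum of the deadline of $e_d$ and the value of $D$ at depth $d-2^{\nu(d)}$. With these values in an array, each step takes constant time. □

### A.2 Memory

We first prove a general simulation lemma.

**Definition 4** (Local walk). In a *local walk* on a rooted tree of branching factor at most $b$, every node has a record, initially empty. A step delivers a message to a node. From that message and the node's record, it deterministically computes a new record and an output message. The output crosses an edge at that node and is delivered in the next step. The first message enters the root through a dummy edge of depth zero, and the final message leaves through it. Records and messages take $O(w)$ cells, and a step takes $O(w)$ time.

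**Lemma 1** (Replay). *Suppose that a local walk visits at most $V$ nodes and crosses each edge at most $R$ times, where $V\ge2$ and $R,w\ge\log_2V$. For every integer $h\ge1$, its final message can be computed in time $Vw(C'R)^h$ and memory $O(h^2V^{1/h}Rw)$, where $C'$ is a constant.*

*Proof.* Number the messages consecutively. Name each edge, and the node below it, by the number of the first message that crosses it. With $O(1)$ extra cells per record and message, every message can state its number, its edge, the depth of that edge, its recipient, and whether the recipient is new.

For a connected set $A$ of nodes, the *trace* of $A$ is the sequence of messages delivered to nodes of $A$. A *gap* occurs when a message of the trace, other than the first, is not the output produced by the preceding message of the trace. At a gap, the walk has left $A$ and returned. Since the graph is a tree, it returns through the edge by which it left.

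An *$m$-engine* is a data structure that receives, one at a time, the messages in a prefix of the trace of a connected set of at most $m$ nodes. After each message, it returns the output of that step. The set is not given in advance.

Let $B=\lceil V^{1/h}\rceil\ge2$. A $B$-engine simply stores all its records. We now build a $Bm$-engine from an $m$-engine, for $m\ge2$.

**(a) Stored data.** The visited nodes of $A$ are partitioned into connected *blocks*. Edges between blocks are *cut edges*. The engine stores the cut edges, the two blocks at each cut edge, and the size of each block. It also stores a *log* for each block. The log contains the block's first input, its latest output, and, for each gap in its trace, the output before the gap and the input after it. Finally, it holds one $m$-engine, for the block that received the latest message.

A block can be *replayed* on a fresh $m$-engine. Feed in the first input, and feed each output back in, substituting the logged input at each gap. Stop on reaching the logged latest output. This reproduces the block's trace so far.

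**(b) Processing a message.** The first message creates a block of one node. Consecutive recipients in the trace of $A$ are either equal, at a gap, or joined by the edge of the later message. Thus the recipient lies in the current block, or is new and joins it, unless the message crosses a cut edge. In that case, discard the $m$-engine and replay the block on the other side. In either case, pass the message to the $m$-engine and update the block's log and size.

**(c) Splitting a block.** When a block reaches $m$ nodes, we split it. Call the edge above a node of the block *heavy* if more than $m/2$ nodes of the block lie below that edge. The heavy edges form a path starting at the top edge of the block.

For a given depth $d$, two replays decide whether there is a heavy edge of depth $d$, and find it if so. When a node of depth at least $d$ is first visited, its ancestor edge of depth $d$ is the latest edge of that depth to appear in the trace. A heavy edge is a strict majority in this stream of edge names. The majority vote algorithm [25] finds the only possible majority element in one pass with $O(1)$ cells, and a second pass counts its occurrences.

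Binary search on $d$ finds the deepest heavy edge in $O(\log V)$ replays. Let $z$ be its lower end. Removing $z$ leaves at most $b+1$ components, each with at most $m/2$ nodes. One more replay measures them. Cut the edge between $z$ and the largest component. Both parts have at least $(m-1)/(b+1)\ge m/(2b+2)$ nodes.

In a further replay, the part receiving the messages changes exactly when a message crosses the new cut edge. This replay yields the logs and sizes of both parts. It also assigns the block's old cut edges to the correct parts, since each occurs in an input or an output. Finally, replay the part that received the latest message, and continue.

**(d) Time.** There are at most $J=(2b+2)B$ blocks, and hence fewer than $J$ cut edges and splits. A fresh $m$-engine is started initially, once per crossing of a cut edge, and $O(\log V)$ times per split. This gives $O(BR)$ starts. Each such engine receives a prefix of the trace of a connected set of at most $m$ nodes, which has $O(Rm)$ messages. Bookkeeping, including dictionary lookups, takes $O(w)$ time per message.

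If $\mathcal T_j$ is the total time of a $B^j$-engine, then

$$\mathcal T_1=O(BRw),\qquad \mathcal T_{j+1}\le O(BR)\,\big(\mathcal T_j+RB^jw\big).$$

Thus $\mathcal T_h\le w\,(O(BR))^h$. A $B^h$-engine runs the whole walk, and $B^h\le2^hV$. This proves the time bound.

**(e) Memory.** A gap of a block is either a gap of $A$ or an entry through a cut edge. If the input to an engine has $g$ gaps, its blocks therefore have at most $g+JR$ gaps in total. The outermost input has no gaps, so each level stores $O(hBR)$ messages. Only one engine per level exists at a time. The total memory is $O(h^2BRw)$. □

*Proof of Theorem 2.* We express the deadline search as a local walk with $w=O(\log n)$. The record of a node holds its state, its evaluation, and the statistics of its outgoing edges. It also holds the batch that has not yet been sent upward and the at most $\ell$ deadlines that cover its depth.

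A downward message carries the parent's state, the action, the clock, and the deadlines that cover the child's depth. The parent can compute these from its own record. A new child obtains its state by one model call. An upward message carries the clock and a batch. The final message carries the root statistics.

The walk visits at most $n+1$ nodes, and Theorem 1 allows $R=O(\varepsilon^{-1}\log^3n)$. Lemma 1 gives Equation (3). □

*Proof of Corollary 2.1.* For Part (1), take $h=\lceil\sqrt{\log n/\log\Lambda}\,\rceil$. Both $\Lambda^{h-1}$ and $n^{1/h}$ are at most $\exp(\sqrt{\log n\log\Lambda})$, and $\Lambda=n^{o(1)}$. For Part (2), take $h=\lceil2/\delta\rceil$. For Part (3), take $h=\lceil\delta\log n/(2\log\Lambda)\rceil$, so that $\Lambda^h\le\Lambda n^{\delta/2}$ and $n^{1/h}\le\Lambda^{2/\delta}$. □

### A.3 Visit Counts

*Proof of Proposition 1.* The score comparisons follow those in the proof of Theorem 1 of [1]. We show by induction on height that the mean of the first $k$ returns of each edge converges to its optimal value, uniformly over searches. This is immediate for edges into terminal states. Suppose that it holds for the edges out of $s$, and consider the first $m$ selections at $s$.

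Some action takes at least $m^{3/4}/b$ of the last $\lceil m^{3/4}\rceil$ selections. Call its last selection the reference selection. At that moment its exploration term is $O(m^{-1/4})$, and $\bar N(s)\ge(1-o(1))m/(1+\varepsilon)$. Returns are bounded, so every action then has a bounded exploration term, and hence a visible count of $\Omega(\sqrt m)$. By the induction hypothesis, all visible values at $s$ converge as the number of selections grows.

Let $a$ have gap $\Delta>0$. Comparing scores at the reference selection gives

$$cP(s,a)\frac{\sqrt{\bar N(s)}}{1+\bar N(s,a)}\le\Delta+o(1).$$

This is the lower bound in Equation (4), with $m$ in place of $n$.

The last selection of $a$ comes after $\Omega(\sqrt m)$ selections at $s$. Comparing $a$ with an optimal action at that moment gives $cP(s,a)\sqrt m/(1+\bar N(s,a))\ge\Delta-o(1)$. The final count of $a$ is at most $(1+\varepsilon)\bar N(s,a)+1$, which gives the upper bound.

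Suboptimal actions thus receive $o(m)$ selections, so the mean return of the edge into $s$ converges to its optimal value. This completes the induction. Taking $s$ to be the root proves the proposition. □

### A.4 Necessary Staleness

We construct a tree on which the move of pUCT reveals whether one of several integer matrices has a column sum of at least two. The matrix rows are stored along separate paths, so that few of them can be read together.

Let $K$ be the largest power of two with $K^2\le10^{-4}\min\{n,1/\varepsilon\}$. Set

$$L=3K,\qquad k_j=K-1+K(L+j)\quad(0\le j\le L),\qquad m=k_L\le7K^2.$$

Then $\varepsilon m<1$, $m=\Omega(\log^3n)$, and $k_0=(\tfrac12+o(1))m$. Define

$$f(k)=\frac{ck^{3/2}}{1+k}.$$

For $k\ge1$, $f$ is increasing and $f(k)/k$ is decreasing. As $k\to\infty$,

$$f'(k)\sim\tfrac c2k^{-1/2},\qquad f''(k)\sim-\tfrac c4k^{-3/2},\qquad \big(f(k)/k\big)'\sim-\tfrac c2k^{-3/2}. \tag{8}$$

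**The gadget.** Let $x$ be a $K\times L$ integer matrix with $|x_{ij}|\le m^2$ and column sums $\sigma_j$. Its gadget has three parts.

- It begins with a path of $8m$ nodes of value $1$, the last of which is $y$.
- The first action of $y$ has prior $1$ and leads to a node $u$. The second has prior $0$ and leads to a terminal node $z$ of value $1$.
- The node $u$ is the top of a complete binary tree with $K-1$ branching nodes and priors $1/2$. This tree leads to $K$ paths, called *rows*. Each row has $L$ padding nodes, then $L$ data nodes, then a terminal node of value $0$.

The subtree of $u$ has exactly $m$ nonterminal nodes. Its branching and padding nodes have *base value* $-f(k_0)/k_0$. The $j$th data node of each row has base value $-(f(k_j)-f(k_{j-1}))/K$.

To obtain the actual values, let $\lambda=m^{-6}$ and $x_{i0}=0$. Add $3\lambda/2$ at $u$, and subtract $\lambda(x_{ij}-x_{i,j-1})$ at the $j$th data node of row $i$. Then round each value to $O(\log n)$ bits, with error at most $\lambda/(4m)$.

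For large $n$, each of these $m$ values is negative and within $m^{-3}$ of its base value. By Equation (8), the base values lie in an interval of length

$$\big(\sqrt2-\tfrac12+o(1)\big)\frac c{\sqrt m}\le\frac{0.92\,c}{\sqrt m}. \tag{9}$$

Call the gadget *positive* if $\sigma_j\ge2$ for some $j$.

**Lemma 2.** *In any $\varepsilon$-stale pUCT search, the first $m$ simulations through $u$ expand the nonterminal nodes of its subtree level by level.*

*Proof.* The relevant statistics are exact because $\varepsilon m<1$. We show by induction on time that the two counts at each branching node differ by at most one. While this holds, induction on height shows that every subtree is expanded level by level. In particular, sibling subtrees produce the same sequence of base values.

Suppose that the counts at a branching node are $k$ and $k+1$. We must show that the action with count $k$ is selected. If $k=0$, it has both the larger $Q$ and the larger exploration term. If $k\ge1$, put $N=2k+1\in[3,m]$. Its advantage in the exploration term is

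$$\frac{c\sqrt{2k+1}}{2(k+1)(k+2)}=\frac c{k+1}\cdot\frac{\sqrt N}{N+3}\ge\frac{0.99\,c}{(k+1)\sqrt m}.$$

By Equation (9), the means of the first $k$ and the first $k+1$ base values differ by at most $0.92c/((k+1)\sqrt m)$. Passing to actual values changes this difference by at most $2m^{-3}$. The action with count $k$ therefore has the larger score. □

**Lemma 3.** *In any $\varepsilon$-stale pUCT search, the node $z$ of a nonpositive gadget is never visited. For a positive gadget, every nonempty prefix of the returns on its incoming edge has mean at least $3/4$.*

*Proof.* Let $W(k)$ be the sum of the first $k$ returns through $u$. The first selection at $y$ is $u$, by the tie rule. While $z$ is unvisited, its score is $0$. If $u$ has visible count $k\ge1$, its score is then $(W(k)+f(k))/k$. So $z$ is selected exactly when $W(k)+f(k)<0$.

By Lemma 2, the sum of the first $k\le m$ base values is the piecewise linear interpolation of $-f$ at $0,k_0,\dots,k_L$. At every other integer in $[1,m]$, this interpolation exceeds $-f(k)$ by $\Omega(m^{-3/2})$. For $k>k_0$, this follows from the estimate of $f''$ in Equation (8). For $k<k_0$, the excess is $k\,(f(k)/k-f(k_0)/k_0)$, and the claim follows from the monotonicity of $f(k)/k$ and the last estimate in Equation (8). The actual values change the sum by at most $m^{-2}$. Hence $W(k)+f(k)>0$ at all these integers.

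At the interpolation points, the perturbations telescope. With $\sigma_0=0$,

$$\Big|W(k_j)+f(k_j)-\lambda\big(\tfrac32-\sigma_j\big)\Big|\le\frac\lambda4.$$

Thus $W(k_j)+f(k_j)$ is negative if $\sigma_j\ge2$ and positive otherwise. After $m$ simulations, all returns through $u$ are zero, while $f$ keeps increasing. This proves the first claim.

In a positive gadget, $u$ is selected at most $m$ times before $z$ is. From then on, the score of $z$ is $1$. Returns through $u$ are nonpositive, so $u$ can be selected only when its exploration term is at least $1$. Among the first $k$ simulations into the gadget, at most $\max\{m,\,2c\sqrt k+1\}$ therefore pass through $u$, and all others return $1$. If $k\le8m$, none passes through $u$. If $k>8m$, at most $k/8$ do, and the mean is at least $3/4$. □

**The full tree.** Let $M$ be the largest power of two with $11mM\le n/32$, so that $MK^2=\Theta(n)$. The root has two actions, each of prior $1/2$. The first leads to a complete binary tree, with values $1$ and priors $1/2$, whose $M$ leaves are replaced by gadgets. The second leads to a terminal node of value $1/2$. There are at most $n/32$ nodes below the first action.

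**Lemma 4.** *In every $\varepsilon$-stale pUCT search of $n$ simulations, the move is the first action if and only if some gadget is positive.*

*Proof.* Suppose that no gadget is positive. By Lemma 3, every terminal node reached through the first action has value $0$. Each nonterminal node contributes its value at most once, so the visible sum of that action is always at most $n/32$. If its visible count is at least $n/8$, its score is at most $1/4+o(1)$. The score of the second action is then at least $1/2$, whether or not it has been visited. Hence the first action receives at most $n/4+1$ simulations.

Now suppose that some gadget is positive. We follow the path from that gadget to the root. Let $s$ be a node of the upper binary tree with actions $a$ and $a'$. Suppose that all prefix means of $a$ are at least $\theta\in(0,1]$, and consider the first $k$ returns on the edge into $s$.

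If at most $8m$ of them pass through $a'$, those returns all equal $1$, and the overall mean is at least $\theta$. Otherwise, consider the last selection of $a'$ among these simulations. Its visible count $\bar N$ is then at least $4m$. The score of $a$ is at least $\theta$, by its visible mean if it has been visited, and by its exploration term if not. The visible sum of $a'$ is therefore at least $\theta\bar N-c\sqrt k$. At most $\varepsilon k+1$ returns of $a'$ are missing from that sum. Since $k>8m$ and $\varepsilon<1/m$, the mean of all $k$ returns is at least

$$\theta-\frac{c\sqrt k+2(\varepsilon k+1)}k=\theta-O(m^{-1/2}).$$

There are at most $\log_2n$ levels, and $m=\Omega(\log^3n)$. All prefix means of the first root action are thus at least $3/4-o(1)\ge2/3$. This action is selected first, and afterward the second action needs an exploration term of at least $1/6$ to be selected. The second action therefore receives only $O(\sqrt n)$ simulations. □

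*Proof of Theorem 3.* We use the following theorem [27, 28]. If Alice and Bob hold subsets of a $K$-element set, any public-coin protocol that decides whether they intersect, with error at most $0.4$ on every input, communicates $\Omega(K)$ bits. Giving each player $K$ private padding elements, we may assume that their sets $X,Y\subseteq\{1,\dots,L\}$ both have size $K$.

Suppose that $ES\le\kappa nK/\log n$ for a small constant $\kappa$. We derive a protocol that is too short.

**(a) Few rows are read together.** Fix a run of the algorithm on a tree of the above form. A *session* of a row is a maximal time interval during which some cell holds a state of that row. It is *long* if a data node is reached during it.

By Assumption 2, a session begins at the first node of its row. A long session thus requires at least $L$ model calls into that row, so there are at most $E/L$ long sessions. Say that two rows *meet* if they have overlapping long sessions. At most $S$ sessions are in progress when another begins, so at most $SE/L$ pairs of rows meet.

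Now choose a gadget and two distinct rows $i,i'\in\{2,\dots,K\}$ in it, uniformly and independently of the run. They meet with probability at most

$$\frac{SE}{LM\binom{K-1}2}=O\Big(\frac{SE}{nK}\Big)=o(1). \tag{10}$$

By Markov's inequality, with probability at least $19/20$ they have at most

$$\rho=\frac{40E}{LM(K-1)}=O(E/n) \tag{11}$$

long sessions in total.

**(b) Embedding the sets.** Let $\mathcal D$ be the following distribution on trees, with independent gadgets. In each matrix, the entries of rows $2,\dots,K$ are independent and uniform on $\{1,\dots,K^2\}$. Row $1$ is chosen so that the column sums form an independent, uniformly random $0/1$ vector with $2K$ ones.

The players publicly sample a tree from $\mathcal D$, a gadget $g$, rows $i,i'$ as in (a), and a uniform permutation $\pi$ of the columns. They reset row $1$ of gadget $g$ so that all its column sums are zero. Alice adds the indicator of $\pi(X)$ to row $i$, and Bob adds the indicator of $\pi(Y)$ to row $i'$. All entries are at most $m^2$ in absolute value. By Lemma 4, the correct move is the first action exactly when $X$ and $Y$ intersect.

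If $X$ and $Y$ are disjoint, the column sums of gadget $g$ again form a uniformly random $0/1$ vector with $2K$ ones. Given $\pi$, rows $2,\dots,K$ have their original distribution, except that $2K$ entries are shifted by one. Row $1$ is determined by these rows and the column sums. For each fixed $(g,i,i')$, the distribution of the tree is therefore within total variation distance $2K/K^2=o(1)$ of $\mathcal D$. By (a), with probability at least $19/20-o(1)$, the two private rows do not meet and have at most $\rho$ long sessions.

**(c) The protocol.** Alice starts to run the algorithm, using public random bits. Whenever it needs a data value from the other player's row, the current player sends the entire memory to the other player. The tree has a fixed shape and $O(n)$ nodes, so a stored state can be described by its position. Each transfer therefore takes $O(S\log n)$ bits.

If more than $\rho$ transfers would be needed, the players stop and answer "intersect". Otherwise, they answer "intersect" exactly when the algorithm outputs the first action.

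On intersecting inputs, the error is at most $1/3$. If the private rows do not meet, each of their long sessions causes at most one transfer. On disjoint inputs, the error is therefore at most $1/3+1/20+o(1)<0.4$. The communication is

$$O(\rho S\log n)+O(1)=O(\kappa K)+O(1),$$

which contradicts the disjointness bound when $\kappa$ is small and $n$ is large. Hence $ES=\Omega(nK/\log n)$. Since $K=\Theta(\sqrt{\min\{n,1/\varepsilon\}})$, this is Equation (5). □

*Proof of Corollary 3.1.* If $\varepsilon=n^{-o(1)}$, apply Corollary 2.1(1). That algorithm obtains states only by model calls on stored states. On the inputs of Assumption 2, all its counts, names, and sums have $O(\log n)$ bits.

Otherwise, there is an $\alpha\in(0,1)$ such that $\varepsilon\le n^{-\alpha}$ for infinitely many $n$. For all large such $n$, Theorem 3 gives $ES=\Omega(n^{1+\alpha/2}/\log n)$. This rules out time $n^{1+o(1)}$ together with memory $n^{o(1)}$. □
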